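\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1.1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\hR}{\hat R}

\title{Boosting with non-convex losses:\\
a short proof of the convergence of Arch Boost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the numerical convergence
theorem of Li and Bradic for the Arch Boost algorithm. The principal
assertion of that theorem is that the empirical risk tends to its infimum.
We derive it from the Cauchy--Schwarz and triangle inequalities, without
assuming vanishing margins or square-summable steps. The original paper
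defines its $\ell_1$ norm in two ways, and we prove the assertion for both.
For the second norm we use two conventions implicit in the original proof,
and a six-point example shows that the assertion is false without either of
them. We also give a short proof of the accompanying theorem on uniform
convergence, which needs neither truncation nor a Lipschitz loss.
\end{abstract}

\section{Introduction}

Training data often contain mislabeled or atypical observations, and
boosting is particularly sensitive to them. Long and Servedio (2010) showed
that random label noise can defeat boosting with any convex potential. This
has directed attention to bounded, non-convex losses, as in Freund (2009)
and Wang (2018). Li and Bradic (2015), whom we cite as LB, introduced the
\emph{Arch Boost} algorithm for such losses.

For convex losses, Zhang and Yu (2005) established numerical convergence by
showing that a nearly greedy step makes progress toward any fixed reference
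function. Bartlett and Traskin (2007) combined a numerical estimate with a
uniform law of large numbers to prove that AdaBoost is consistent. Without
convexity one can still ask whether each step is a descent step, a question
that Delong et al.\ (2026) study for a broad family of tree-based methods.
Descent alone, however, does not identify the limit.

The main result of LB, their Theorem~1, gives conditions under which the
limit is the global infimum. Its proof, the only one we know, adapts the
method of Zhang and Yu. It expands the risk along every weak hypothesis,
compares the chosen hypothesis with a greedy one through an empirical
process estimate, averages the expansions, and passes the resulting
recursion to a lemma of Zhang and Yu. It is natural to ask how much of this
is needed.

We show that none of these steps is needed. The hypotheses imply that the
algorithm travels only a finite total distance while it is far from the
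reference sequence. Every late iterate is therefore close to some late
reference function, and so its risk is nearly minimal. Arguments about such
excursions are classical for gradient methods; see Alber, Iusem and Solodov
(1998), Bertsekas and Tsitsiklis (2000), and Zeng and Yin (2016, Lemma~12).
Our contribution is to reduce the theorem to one of them. We also shorten
the proof of the statistical theorem of LB, their Theorem~4. Their
Corollary~1, on the consistency of the algorithm itself, lacks a hypothesis
on the weak learner, and we do not claim it.

Section~\ref{sec:alg} recalls the algorithm and Section~\ref{sec:loss}
records two properties of the loss. Section~\ref{sec:theory} states the
theorems and compares them with the original statements.
Section~\ref{sec:ex} contains the example and a discussion. All proofs are
in Appendix~\ref{app}. Numbered references to LB are to the arXiv version.

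\section{Arch Boost}\label{sec:alg}

Fix a sample $(X_i,Y_i)\in\mathcal X\times\{-1,1\}$, $i\le n$, a
differentiable loss $\phi$, and a class $\HH$ of real functions on
$\mathcal X$. Let $\FF^T$ consist of the linear combinations of $T$ members
of $\HH$, and write
\[
\hR(F)=\frac1n\sum_{i=1}^n\phi(Y_iF(X_i)),\qquad
\hR^*=\inf_{F\in\operatorname{span}\HH}\hR(F),\qquad
\|F\|_\infty=\max_{i\le n}|F(X_i)|.
\]
Starting from $F_0=0$, iteration $t$ of Arch Boost has four steps.
\begin{enumerate}[(a)]
\item Form the probability weights
$w_t(i)=-\phi'(Y_iF_{t-1}(X_i))/Z_t$, where $Z_t>0$ is the normalizing
constant.
\item Obtain from a weak learner a partition of $\mathcal X$ into regions
$R_t^j$. Let $W_t^j$ be the weight of $R_t^j$, and let $p_t^j$ be the
fraction of that weight carried by the label $+1$.
\item For $x\in R_t^j$, put $u=F_{t-1}(x)$ and $p=p_t^j$, and let $h_t(x)$
be the solution $h$ of
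\begin{equation}\label{eq:leaf}
(1-p)\,\phi'(u)\,\phi'(-u-h)=p\,\phi'(-u)\,\phi'(u+h).
\end{equation}
\item Set $F_t=F_{t-1}+\alpha_th_t$, where $\alpha_t$ is prescribed or is
found by line search.
\end{enumerate}
Equation \eqref{eq:leaf} is the estimating equation of LB with its
denominators cleared. It presupposes that both labels have positive weight
at $x$, that is, $\phi'(u)<0$ and $\phi'(-u)<0$. This is automatic when
$\phi'<0$ everywhere, and for least squares it means $|u|<1$. At
$p\in\{0,1\}$ the solution may be infinite. We follow the suggestion of LB
to keep it finite by replacing $p$ with $\rho p+(1-\rho)/2$, for a fixed
$\rho\in(0,1)$, if necessary. As in LB, the functions $h_t$ are taken to
lie in $\operatorname{span}\HH$. The empirical margin is
\[
\hat\mu_t=\sum_{i=1}^n w_t(i)\,Y_ih_t(X_i).
\]

\section{Loss functions for Arch Boost}\label{sec:loss}

Let $C_\eta(v)=\eta\phi(v)+(1-\eta)\phi(-v)$ denote the conditional risk.

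\begin{definition}[LB]
A differentiable function $\phi$ is an \emph{Arch boosting loss} if
\begin{enumerate}[(i)]
\item $\inf\phi=0$;
\item for $0<\eta<1$, the function $C_\eta$ has exactly one critical point
$\psi(\eta)$, and this point is a global minimizer;
\item $\inf\{C_\eta(v):(2\eta-1)v\le0\}>\inf C_\eta$ for all
$\eta\in[0,1]$ other than $1/2$.
\end{enumerate}
\end{definition}

The leading non-convex examples are the $\gamma$-robust losses
$2^\gamma(1+e^v)^{-\gamma}$, $\gamma>1$. They satisfy $\phi'<0$ and
\begin{equation}\label{eq:kappa}
\phi'(-v)=e^{\kappa v}\phi'(v)
\end{equation}
with $\kappa=\gamma-1$. Hence
$C_\eta'(v)=\phi'(v)(\eta-(1-\eta)e^{\kappa v})$, which gives (ii) and
(iii). The logistic and exponential losses satisfy \eqref{eq:kappa} with
$\kappa=1$ and $\kappa=2$.

\begin{lemma}\label{lem:link}
For every Arch boosting loss, $\psi$ is strictly increasing.
\end{lemma}

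\begin{lemma}\label{lem:root}
If $\phi\ge0$ and $\phi'$ is $L$-Lipschitz, then for all $F$ and $G$,
\[
\hR(F)^{1/2}\le\hR(G)^{1/2}+\sqrt{L/2}\;\|F-G\|_\infty .
\]
\end{lemma}

The map $\psi$ is the link function of the loss in the sense of Reid and
Williamson (2010). Lemma~\ref{lem:root} is a form of the familiar
self-bounding property of smooth losses, used for instance by Srebro,
Sridharan and Tewari (2010).

\section{Theoretical Considerations}\label{sec:theory}

\subsection{Numerical convergence}

The theorem compares $F_t$ with a reference function $\bar f_t$ through the
coefficients of $d_t=\bar f_t-F_t$. For an expansion
$d=\sum_{k=1}^m a_kg_k$ with $g_k\in\HH$, put $\|d\|_2^2=\sum_k a_k^2$.
Two different $\ell_1$ norms appear in LB.

The \emph{averaged norm} $\|d\|_1=m^{-1}\sum_k|a_k|$ is the one defined for
the statement of their theorem. With it we need no further convention.

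The \emph{summed norm} $\|d\|_1=\sum_k|a_k|$ is the one used in their
proof. With it we adopt two conventions, the first of which concerns the
sequence $\xi_t$ in \eqref{eq:steps} below.
\begin{enumerate}
\item[(S1)] $\xi_t$ is the rate in the hypothesis $\|d_t\|_1=o(\log t)$;
that is, $\|d_t\|_1\le\xi_t\log t$ for large $t$.
\item[(S2)] Each $d_t$ is expanded in at most $N$ hypotheses $g_k$ with
$\|g_k\|_\infty\le A$, where $N$ and $A$ do not depend on $t$.
\end{enumerate}
Convention (S2) rules out redundant expansions. For classifiers or leaf
indicators it holds with $N=2^n$ once functions that agree on the sample
are identified. For any bounded class it holds with $N=n$ if the $g_k$ in
each expansion are linearly independent on the sample.
Section~\ref{sec:ex} explains where the proof in LB relies on these
conventions and shows that neither can be omitted.

\begin{thm}[LB, Theorem 1]\label{thm:main}
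Run Arch Boost with an Arch boosting loss $\phi$.
\begin{enumerate}[(i)]
\item Suppose that $\hat\mu_t>0$ for all $t$, and that each $\alpha_t$ is
found by line search or is positive and sufficiently small. Then $\hR(F_t)$
decreases to a finite limit.
\item Suppose that $h_t=K\theta(p_t^j)$ on each $R_t^j$, where $K>0$ and
$\theta$ is strictly increasing with $\theta(1/2)=0$. Then $\hat\mu_t>0$,
unless $p_t^j=1/2$ in every region of positive weight.
\item For every Arch boosting loss, step (c) gives
$h_t(x)=\theta_u(p_t^j)$, where $u=F_{t-1}(x)$ and $\theta_u$ is strictly
increasing with $\theta_u(1/2)=0$. Under \eqref{eq:kappa}, $\theta_u$ does
not depend on $u$.
\item Let $\phi'$ be Lipschitz and let $\|h_t\|_\infty\le B$ for all $t$,
as is the case when $\theta$ is bounded. Suppose that
$\hR(\bar f_t)\to\hR^*$ and that, with either the averaged norm or the
summed norm under (S1)--(S2),
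\begin{equation}\label{eq:ref}
\|d_t\|_1=o(\log t),\qquad \|d_t\|_2^2\le t^{-c_t}\|d_t\|_1^2,
\end{equation}
where $c_t\in(0,1)$ and $c_t\to0$. If the step sizes $\alpha_t\ge0$ and the
positive numbers $\xi_t=o(1)$ satisfy
\begin{equation}\label{eq:steps}
\alpha_t\to0,\qquad \sum_t\alpha_t=\infty,\qquad
\sum_t\frac{\alpha_{t+1}\,\xi_t\log t}{t^{c_t}}<\infty,
\end{equation}
then $\hR(F_T)\to\hR^*$ as $T\to\infty$.
\end{enumerate}
\end{thm}

In part (iv), LB assume in addition that $\hat\mu_t\to0$ and
$\sum_t\alpha_t^2<\infty$. Parts (i) and (ii) are already elementary in LB,
and we use the same computations. The step rule in (i) and the exceptional
case in (ii), in which $\hat\mu_t=0$, are recorded in their proof, though
not in their statement.

In part (iii), $\theta$ may depend on the current value $u$, as it does in
the least squares entries of Table~4 of LB. Part (ii) should not be
extended to such $\theta_u$. Indeed, for $\phi(v)=(v-1)^2$, take a single
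region containing two observations with $(Y,u)=(1,-3/4)$ and $(-1,0)$. The
weights are $7/11$ and $4/11$, the solutions of \eqref{eq:leaf} are $3/20$
and $3/11$, and the margin is negative. Part (iv) is unaffected, because
its proof does not use the margin.

\subsection{Statistical consistency}

Now let the observations be i.i.d., and let $\HH$ be a class of
$\{-1,1\}$-valued classifiers of finite VC dimension $V$, subject to the
usual measurability conditions. Write $R(f)=\mathbb E\,\phi(Yf(X))$, and
let $R^*$ be the infimum of $R$ over all measurable functions.

\begin{thm}[LB, Theorem 4]\label{thm:stat}
Let $\phi:\RR\to[0,M]$ be non-increasing. Let $T_n\to\infty$ with
$T_n\log n=o(n)$.
\begin{enumerate}[(a)]
\item $\sup_{f\in\FF^{T_n}}|\hR(f)-R(f)|\to0$ almost surely.
\item If $\inf_{\FF^T}R\to R^*$ as $T\to\infty$, and $f_n^*$ minimizes
$\hR$ over $\FF^{T_n}$, then $R(f_n^*)\to R^*$ almost surely.
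\end{enumerate}
\end{thm}

LB take $T_n=n^{1-\varepsilon}$ and also require $\phi$ to be a Lipschitz
Arch boosting loss. They truncate $f$, apply the entropy bound of Bartlett
and Traskin (2007), and then remove the truncation. We use instead the
classical reduction of a bounded function to its level sets (Devroye,
Gy\"orfi and Lugosi, 1996, Chapter~29). The size of $f$ then plays no role.

\section{Examples}\label{sec:ex}

\subsection{The role of the two conventions}

In the proof in LB, $\xi_t$ names the vanishing factor in the $o(\cdot)$
terms inherited from $\|d_t\|_1=o(\log t)$. This is (S1). That proof also
uses the bound
\[
\hR(g+d)\le\hR(g)+\langle\nabla\hR(g),d\rangle+\tfrac L2\|d\|_2^2
\]
in the coefficient norm, with $L$ independent of $g$ and $d$. For a class
of $\{-1,1\}$-valued classifiers, this bound forces $\HH$ to be finite, so
that (S2) holds. To see why, suppose that infinitely many classifiers agree
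with some $h\in\HH$ on the sample. Spreading the coefficient of $h$ over
them makes $\|d\|_2$ arbitrarily small. The non-negative function
$a\mapsto\hR(ah)$ then lies below all its tangents, and so is constant. But
it equals $C_\eta$ for some $\eta\in[0,1]$, and no $C_\eta$ is constant for
an Arch boosting loss.

\subsection{A six-point problem}

Take the points $(1,1)$ and $(-1,-1)$ twice each with label $+1$, and the
points $(1,-1)$ and $(-1,1)$ once each with label $-1$. Let $\HH$ be the
class of decision stumps on $\RR^2$, and let the weak learner return one
axis-parallel split, chosen by any rule. Take $\phi(v)=4(1+e^v)^{-2}$ and
$\alpha_t=1/(t+1)$.

\begin{prop}\label{prop:ex}
In this example $\hR(F_t)\to8/9$, whereas $\hR^*\le2/3$. Nevertheless
$0<\hat\mu_t\to0$ and $\sum_t\alpha_t^2<\infty$, and for the summed norm
one can satisfy every hypothesis of Theorem~\ref{thm:main}(iv) except (S1).
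One can also satisfy every hypothesis except (S2).
\end{prop}

\subsection{Discussion}

The proof of Theorem~\ref{thm:main} shows how strong the assumptions on the
reference sequence are. With the averaged norm they force $F_t=\bar f_t$
for $t\ge2$. With the summed norm they force $F_t-\bar f_t\to0$ on the
sample along a subsequence. The theorem should therefore not be read as
saying that Arch Boost escapes non-optimal stationary points. In
Proposition~\ref{prop:ex} it does not.

Corollary~1 of LB asserts that $\operatorname{sign}F_{T_n}$ is Bayes
consistent. Its proof treats the convergence in Theorem~\ref{thm:main} as
uniform in $n$, which the theorem does not provide, and its statement puts
no condition on the weak learner. Some condition is necessary. Sample
uniformly from the six observations above, enlarge $\HH$ to the trees of
depth two, and keep the same loss and learner. The assumptions of the
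corollary hold and the Bayes error is zero. Every iterate is a sum of
functions of one coordinate, so
\[
F_t(1,1)+F_t(-1,-1)=F_t(1,-1)+F_t(-1,1),
\]
and its error is at least $1/6$. We do not decide whether the corollary
holds for a learner that is greedy over all of $\HH$.

\appendix
\section{Proofs}\label{app}

\subsection{Proof of Lemma \ref{lem:link}}

By condition (iii) of the definition, $\psi(\eta)<0$ for $\eta<1/2$ and
$\psi(\eta)>0$ for $\eta>1/2$. It therefore suffices to show that $\psi$ is
injective and continuous.

Since $C_\eta'(v)$ is affine in $\eta$, a point that is critical for two
values of $\eta$ is critical for all of them. This would make $\psi$
constant, so $\psi$ is injective.

Let $v=\psi(\eta)$ and $\delta>0$. The strict inequalities
$C_\eta(v\pm\delta)>C_\eta(v)$ persist when $\eta$ is replaced by a nearby
$\eta'$. Then $C_{\eta'}$ has a local minimizer in $(v-\delta,v+\delta)$,
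and this critical point must be $\psi(\eta')$. So $\psi$ is continuous.
\qed

\subsection{Proof of Lemma \ref{lem:root}}

For all $v$ and $s$ we have
$0\le\phi(v+s)\le\phi(v)+\phi'(v)s+Ls^2/2$. The discriminant of this
quadratic in $s$ is non-positive, so $\phi'(v)^2\le2L\phi(v)$. Substituting
back gives $\sqrt{\phi(v+s)}\le\sqrt{\phi(v)}+\sqrt{L/2}\,|s|$. Apply this
at each observation and use the triangle inequality for the Euclidean norm.
\qed

\subsection{Proof of Theorem \ref{thm:main}}

(i) The derivative of $\alpha\mapsto\hR(F_{t-1}+\alpha h_t)$ at zero is
$-Z_t\hat\mu_t/n<0$. Line search and all sufficiently small positive steps
therefore decrease $\hR$, which is non-negative.

\medskip\noindent
(ii) Summing over the regions of positive weight gives
\[
\hat\mu_t=K\sum_jW_t^j\,(2p_t^j-1)\,\theta(p_t^j).
\]
A term vanishes if $p_t^j=1/2$ and is positive otherwise.

\medskip\noindent
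(iii) Put $a=-\phi'(u)>0$ and $b=-\phi'(-u)>0$. For $0<p<1$, equation
\eqref{eq:leaf} says that $C_\eta'(u+h)=0$ for $\eta=bp/(bp+a(1-p))$. Its
unique solution is therefore
\[
\theta_u(p)=\psi\Bigl(\frac{bp}{bp+a(1-p)}\Bigr)-u,
\]
which is strictly increasing in $p$ by Lemma~\ref{lem:link}. When $p=1/2$,
the value $h=0$ solves \eqref{eq:leaf}, so $\theta_u(1/2)=0$. Under
\eqref{eq:kappa} the equation reduces to $e^{\kappa h}=p/(1-p)$, which does
not involve $u$. Composing with $p\mapsto\rho p+(1-\rho)/2$ preserves these
properties and gives a finite function on $[0,1]$.

\medskip\noindent
(iv) For the averaged norm, Cauchy--Schwarz gives $\|d_t\|_1\le\|d_t\|_2$.
Since $t^{-c_t}<1$ for $t\ge2$, condition \eqref{eq:ref} forces $d_t=0$,
and the conclusion follows.

For the summed norm, put $q_t=t^{-c_t}\xi_t\log t$. For large $t$,
Cauchy--Schwarz, \eqref{eq:ref} and the two conventions give
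$\|d_t\|_1^2\le N\|d_t\|_2^2\le Nq_t\|d_t\|_1$. Hence
\[
\|d_t\|_\infty\le A\|d_t\|_1\le ANq_t .
\]
Fix $\varepsilon>0$ and let $E=\{t:q_t>\varepsilon\}$. By \eqref{eq:steps},
$\sum_{t\in E}\alpha_{t+1}$ is finite while $\sum_t\alpha_{t+1}$ is not, so
infinitely many indices lie outside $E$. Let $s=s(T)$ be the last such
index with $s\le T$. Then $s\to\infty$ as $T\to\infty$, and
\[
\|F_T-\bar f_s\|_\infty
\le\|d_s\|_\infty+B\sum_{t=s}^{T-1}\alpha_{t+1}
\le AN\varepsilon+B\alpha_{s+1}+B\sum_{t\in E,\;t>s}\alpha_{t+1}
=AN\varepsilon+o(1).
\]
Since $\hR(\bar f_s)\to\hR^*$, Lemma~\ref{lem:root} yields
\[
\limsup_{T\to\infty}\hR(F_T)^{1/2}
\le(\hR^*)^{1/2}+\sqrt{L/2}\;AN\varepsilon .
\]
Let $\varepsilon\to0$ and recall that $\hR(F_T)\ge\hR^*$. \qed

\subsection{Proof of Theorem \ref{thm:stat}}

For a class $\mathcal A$ of sets, let $S(\mathcal A,n)$ be the largest
number of subsets that it cuts out of $n$ points. Let $\PP_n$ be the
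empirical measure. We use three textbook facts (Devroye, Gy\"orfi and
Lugosi, 1996, Chapters~12 and~13).
\begin{itemize}
\item If $\mathcal A$ has VC dimension at most $k$, then
$S(\mathcal A,n)\le(n+1)^k$.
\item The sets $\{g>0\}$, with $g$ in a $k$-dimensional vector space of
functions, have VC dimension at most $k$.
\item $\sup_{U\in\mathcal A}|\PP_n(U)-\PP(U)|$ exceeds $\delta$ with
probability at most $8S(\mathcal A,n)e^{-n\delta^2/32}$.
\end{itemize}
Write $T=T_n$, and let $D_n$ be the supremum in (a). Let $\mathcal A$
consist of the sets $U_{f,r}=\{(x,y):\phi(yf(x))>r\}$ with $f\in\FF^T$ and
$r\in[0,M]$. Then
\[
\hR(f)-R(f)=\int_0^M(\PP_n-\PP)(U_{f,r})\,dr .
\]
Since $\phi$ is non-increasing, on any $n$ points the set $U_{f,r}$
coincides with a set $\{b-y\sum_{k\le T}a_kg_k(x)>0\}$, where $g_k\in\HH$
and $b\in\RR$. There are at most $(n+1)^{VT}$ choices for the restrictions
of $g_1,\dots,g_T$. For each of them, varying $(b,a_1,\dots,a_T)$ produces
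at most $(n+1)^{T+1}$ subsets. Thus
\[
\Pr(D_n>M\delta)\le8(n+1)^{(V+1)T_n+1}e^{-n\delta^2/32}.
\]
The right side is summable for each $\delta>0$, so (a) follows from the
Borel--Cantelli lemma. Part (b) follows from
$R^*\le R(f_n^*)\le\inf_{\FF^{T_n}}R+2D_n$. \qed

\subsection{Proof of Proposition \ref{prop:ex}}

In every non-empty region of a stump, positive observations outnumber
negative ones by exactly two to one. Suppose that $F_{t-1}$ equals a
constant $u$ on the sample. By \eqref{eq:kappa} with $\kappa=1$, the
weighted odds are $2e^{-u}$ in every such region, so $h_t=\log2-u$. By
induction, on the sample,
\[
h_t=\frac{\log2}{t},\qquad F_t=\frac{t\log2}{t+1}.
\]
Thus $h_t$ is bounded and $0<\hat\mu_t\to0$. Only values
$p_t^j\in(1/2,2/3]$ occur, so $\theta$ can be made bounded without changing
the run. The loss has a bounded second derivative, and
$\hR(F_t)\to C_{2/3}(\log2)=8/9$.

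On the sample, $\operatorname{span}\HH$ has the basis $1,x_1,x_2$, and each
of these functions is the restriction of infinitely many stumps. The
function $f=1+x_1-x_2$ has a positive margin at five observations and a
negative margin at the sixth. Hence
$\hR^*\le\lim_{r\to\infty}\hR(rf)=4/6$.

Choose a minimizing sequence $\bar f_t$ whose coefficients of $x_1$ and
$x_2$ are non-zero; a vanishing perturbation achieves this. Repeat its
terms often enough that $\|d_t\|_1=O(\sqrt{\log t})$. Since $d_t$ has at
least two non-zero coefficients, $\|d_t\|_2<\|d_t\|_1$, so \eqref{eq:ref}
holds for sufficiently small $c_t>0$. Convention (S2) holds with $N=3$, and
\eqref{eq:steps} holds with $\xi_t=1/t$. This meets every hypothesis except
(S1).

Now spread each coefficient of $d_t$ evenly over $t$ distinct stumps that
agree on the sample. This changes neither $\hR(\bar f_t)$ nor $\|d_t\|_1$,
and it gives $\|d_t\|_2^2\le\|d_t\|_1^2/t$. For $t\ge3$ take
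$t^{c_t}=\log^2t$ and $\xi_t=C/\sqrt{\log t}$, with $C$ large enough for
(S1). Then \eqref{eq:ref} holds. The terms of the last series in
\eqref{eq:steps} are $O(t^{-1}\log^{-3/2}t)$, so it converges. This meets
every hypothesis except (S2). \qed

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}\small
\item Alber, Ya.\,I., Iusem, A.\,N. and Solodov, M.\,V. (1998). On the
projected subgradient method for nonsmooth convex optimization in a Hilbert
space. \emph{Math. Programming} 81, 23--35.
\item Bartlett, P.\,L. and Traskin, M. (2007). AdaBoost is consistent.
\emph{J. Mach. Learn. Res.} 8, 2347--2368.
\item Bertsekas, D.\,P. and Tsitsiklis, J.\,N. (2000). Gradient convergence
in gradient methods with errors. \emph{SIAM J. Optim.} 10, 627--642.
\item Delong, \L., Lindholm, M., Nazar, T. and Zakrisson, H. (2026).
Tree-based transformed gradient boosting. arXiv:2612.19355.
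\item Devroye, L., Gy\"orfi, L. and Lugosi, G. (1996). \emph{A
Probabilistic Theory of Pattern Recognition}. Springer.
\item Freund, Y. (2009). A more robust boosting algorithm. arXiv:0905.2138.
\item Li, A.\,H. and Bradic, J. (2015). Boosting in the presence of
outliers: adaptive classification with non-convex loss functions.
arXiv:1510.01064. Journal version: \emph{J. Amer. Statist. Assoc.} 113
(2018), 660--674.
\item Long, P.\,M. and Servedio, R.\,A. (2010). Random classification noise
defeats all convex potential boosters. \emph{Mach. Learn.} 78, 287--304.
\item Reid, M.\,D. and Williamson, R.\,C. (2010). Composite binary losses.
\emph{J. Mach. Learn. Res.} 11, 2387--2422.
\item Srebro, N., Sridharan, K. and Tewari, A. (2010). Smoothness, low
noise and fast rates. \emph{Advances in Neural Information Processing
Systems} 23.
\item Wang, Z. (2018). Robust boosting with truncated loss functions.
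\emph{Electron. J. Statist.} 12, 599--650.
\item Zeng, J. and Yin, W. (2016). On nonconvex decentralized gradient
descent. arXiv:1608.05766.
\item Zhang, T. and Yu, B. (2005). Boosting with early stopping:
convergence and consistency. \emph{Ann. Statist.} 33, 1538--1579.
\end{list}

\end{document}
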